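\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
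\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\del}{\boldsymbol{\Delta}}\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bth}{\boldsymbol{\theta}}\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\Bp}{\mathbf{B}_{\ast,\perp}}
\newcommand{\tV}{\tilde{\mathbf{V}}}\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\tG}{\tilde{\mathbf{G}}}

\title{A Short Proof that MAML and ANIL Learn Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collins, Mokhtari, Oh and Shakkottai (2022) showed that ANIL, MAML and their first-order variants, run on population losses, recover the subspace shared by a diverse family of linear regression tasks. Their analysis treats the four algorithms one at a time, through inductions on five or six coupled hypotheses. We give a short, self-contained proof. Both versions of ANIL obey the same two exact matrix identities, and these imply that one scalar potential never increases. Both versions of MAML then follow by comparing a MAML step with an ANIL step. The argument also needs weaker hypotheses. In particular, ANIL converges linearly from every normalized initialization at principal angle distance less than one from the ground truth.
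\end{abstract}

\section{Introduction}

MAML \citep{finn} trains a model to perform well after a task-specific gradient step. ANIL \citep{raghu} does the same but adapts only the last layer. Neither objective asks for a shared representation. Nevertheless, \citet{cmos} showed that both methods find one when the model is a two-layer linear network and the tasks share a low-dimensional subspace.

The mechanism they identified is simple: diverse tasks give diverse adapted heads, and these shrink the part of the representation outside the true subspace. The difficulty is stability. The algorithms neither normalize the representation nor regularize the head, so one must show that both stay under control. The original analysis does so with three multi-way inductions and twenty-one lemmas and corollaries. This leads us to ask:
\begin{quote}
\emph{Is there one short argument that explains the stability of all four algorithms?}
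\end{quote}

\textbf{Main contributions.} We reprove the main theorem of \citet{cmos}, their Theorem 1 on ANIL and its first-order version, including its explicit step sizes. We also reprove its counterparts for MAML, their Theorems 2 and 3. The proofs use three lemmas and no tool beyond Weyl's inequality. They rest on the following observations.
\begin{itemize}
\item \emph{The ANIL recursions factor exactly.} The out-of-subspace part of the representation and its orthonormality defect satisfy closed-form identities (Lemma \ref{lem:id}). No remainder has to be expanded, and the exact and first-order algorithms are treated together.
\item \emph{One potential suffices for ANIL.} A weighted sum of three errors is non-increasing. This single statement replaces the six inductive hypotheses, the nested sums over past iterates and the discrete Gr\"onwall argument.
\item \emph{MAML is a small perturbation of ANIL.} One formula for the difference of their updates transfers the ANIL estimates to both versions of MAML (Lemma \ref{lem:maml}). It replaces the longest calculations of the original population analysis and repairs a step in it (Remark \ref{rem:gap}).
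\end{itemize}
We do not treat the finite-sample extension, Theorem 4 of \citet{cmos}.

\textbf{Related work.} The closest work is \citet{cmos}. We take from it the three quantities to be tracked, the general form of their one-step bounds, and the idea of contracting the unnormalized error and normalizing only at the end. Our closing arguments for MAML, an invariant box in the first-order case and a sum of head increments in the exact case, also follow its outline. We assume none of its results. \citet{fedavg} develop a related analysis for FedAvg. \citet{yuksel} prove asymptotic convergence of overparametrized first-order ANIL without initial alignment. They assume infinitely many centered, isotropic tasks, so their result does not contain the theorems considered here. When the head is zero, the first-order ANIL update of the representation is the subspace rule of \citet{oja}. Adding an orthonormality defect to an objective to obtain a merit function is a known device in retraction-free optimization; see, e.g., \citet{ablin}.

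\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products, and $\sigma_k$ for the $k$-th largest singular value. Weyl's inequality states that $|\sigma_k(\mathbf{M})-\sigma_k(\mathbf{M}')|\le\|\mathbf{M}-\mathbf{M}'\|$. Within one iteration we drop the time index and mark the next iterate with a superscript $+$.

\section{Problem Formulation}

Let $\bB_\ast\in\mathbb{R}^{d\times k}$ have orthonormal columns, and let the columns of $\Bp$ be an orthonormal basis of $\col(\bB_\ast)^\perp$. Each iteration $t=0,\dots,T-1$ presents $n$ regression tasks. Task $(t,i)$ has centered inputs $\bx$ with identity covariance. Its labels are $\langle\bB_\ast\bw_{\ast,t,i},\bx\rangle$ plus independent centered noise of variance $\sigma^2$. A model with representation $\bB\in\mathbb{R}^{d\times k}$ and head $\bw\in\mathbb{R}^k$ therefore has population loss
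\[
\mathcal{L}_{t,i}(\bB,\bw)=\tfrac12\|\bB\bw-\bB_\ast\bw_{\ast,t,i}\|^2+\tfrac12\sigma^2 .
\]
The goal is to recover $\col(\bB_\ast)$ in the following sense.

\begin{definition}[Principal angle distance]
If $\bB$ has rank $k$ and the columns of $\hat{\bB}$ are an orthonormal basis of $\col(\bB)$, then $\dist(\bB,\bB_\ast)\coloneqq\|\Bp^\top\hat{\bB}\|$. We write $\dist_t\coloneqq\dist(\bB_t,\bB_\ast)$.
\end{definition}
The squared distance equals $1-\sigma_k^2(\bB_\ast^\top\hat{\bB})$, so it is symmetric in the two subspaces.

\section{Algorithms}\label{sec:alg}

In the inner loop, each task takes one gradient step of size $\alpha>0$ on its own loss, starting from $(\bB_t,\bw_t)$. \textbf{ANIL} moves only the head, and \textbf{MAML} moves both layers. In the outer loop, $(\bB_t,\bw_t)$ takes a step of size $\beta>0$. The \emph{Exact} algorithms use the gradient of the average post-adaptation loss, differentiating through the inner step. The \emph{first-order} (FO) algorithms use the average of the gradients $\nabla\mathcal{L}_{t,i}$ evaluated at the adapted parameters. We set $\chi=1$ for the Exact algorithms and $\chi=0$ for the FO algorithms.

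It is convenient to rescale:
\[
\bU\coloneqq\sqrt{\alpha}\,\bB,\quad
\bu\coloneqq\frac{\bw}{\sqrt{\alpha}L_\ast},\quad
\bth_i\coloneqq\frac{\bB_\ast\bw_{\ast,t,i}}{L_\ast},\qquad
\epsilon\coloneqq\alpha^2L_\ast^2,\quad h\coloneqq\frac{\beta}{\alpha},\quad \gamma\coloneqq\epsilon h,
\]
where $L_\ast$ is the scale in Assumption \ref{as:div} below. By the chain rule, the algorithms now act on the losses $\frac12\|\bth_i-\bU\bu\|^2$. The step sizes for $(\bU,\bu)$ become $(\epsilon,1)$ in the inner loop and $(\gamma,h)$ in the outer loop. We track $\|\bu\|$ together with
\[
\bY\coloneqq\Bp^\top\bU,\quad y\coloneqq\|\bY\|,\qquad
\del\coloneqq\bI-\bU^\top\bU,\quad \delta\coloneqq\|\del\| .
\]
For $\delta<1$, the choice $\hat{\bB}=\bU(\bU^\top\bU)^{-1/2}$ gives
\begin{equation}\label{eq:dist}
\dist(\bB,\bB_\ast)\le y/\sqrt{1-\delta}.
\end{equation}

\subsection{Role of Adaptation}

Task $i$ has residual $\br_i\coloneqq\bth_i-\bU\bu$. In all four algorithms its adapted head is $\bu_i\coloneqq\bu+\bU^\top\br_i$. Adapting the head alone leaves the residual $\bv_i\coloneqq\bth_i-\bU\bu_i$. Let $\bTh,\bR,\bW,\bV$ have columns $\bth_i,\br_i,\bu_i,\bv_i$ respectively, each divided by $\sqrt n$, and let $\be\coloneqq(1,\dots,1)^\top/\sqrt n$. Task averages are then matrix products, such as $\frac1n\sum_i\bv_i=\bV\be$ and $\frac1n\sum_i\bv_i\bu_i^\top=\bV\bW^\top$. With $\bQ\coloneqq\bU^\top\bR$,
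\[
\bR=\bTh-\bU\bu\be^\top,\qquad \bW=\bQ+\bu\be^\top,\qquad \bV=\bTh-\bU\bW=(\bI-\bU\bU^\top)\bR .
\]
Since $\Bp^\top\bTh=\mathbf{0}$ and $\bU^\top(\bI-\bU\bU^\top)=\del\bU^\top$, it follows that
\begin{equation}\label{eq:basic}
\Bp^\top\bV=-\bY\bW,\qquad \bU^\top\bV=\del\bQ,\qquad \Bp^\top\bR=-\bY\bu\be^\top .
\end{equation}
Thus the adapted residual carries a factor $\bY$ outside the true subspace and a factor $\del$ along the learned one. Task diversity bounds the singular values of the accompanying factors $\bW$ and $\bQ$ from below. This is why the outer loop corrects both errors.

\section{Main Results}

We use the assumptions and the initialization of \citet{cmos}. Throughout, $T\ge1$, all gradients are population gradients, and
\[
\bw_0=\mathbf{0},\qquad \alpha\bB_0^\top\bB_0=\bI .
\]
Hence $\bu_0=\mathbf{0}$, $\delta_0=0$ and $y_0=\dist_0$. Our arguments are deterministic, so for random tasks the conclusions hold almost surely whenever the assumptions do.

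\begin{assumption}[Task diversity]\label{as:div}
There are $0<\mu_\ast\le L_\ast$ such that $\mu_\ast^2\bI\preceq\frac1n\sum_i\bw_{\ast,t,i}\bw_{\ast,t,i}^\top\preceq L_\ast^2\bI$ on every iteration.
\end{assumption}
Let $\kappa_\ast\coloneqq L_\ast/\mu_\ast$, and let $\eta_\ast$ be an upper bound on $\|\frac1n\sum_i\bw_{\ast,t,i}\|$ for all $t$. Define
\[
E_0\coloneqq0.9-\dist_0^2,\qquad E_1\coloneqq1-\dist_0^2 .
\]

\begin{thm}[Exact ANIL and FO-ANIL]\label{thm:anil}
Let Assumption \ref{as:div} hold, $\dist_0<1$ and $\alpha\le1/L_\ast$. Suppose that
\[
\beta\le\frac{\alpha E_1^2}{40\kappa_\ast^4}\ \text{ for Exact ANIL},\qquad
\beta\le\frac{\alpha E_1^2}{40\kappa_\ast^4}\min\Big(1,\frac{E_1\mu_\ast^2}{\eta_\ast^2}\Big)\ \text{ for FO-ANIL}.
\]
Then $\dist_T\le\sqrt{10/9}\,\dist_0\,(1-0.7\beta\alpha E_1\mu_\ast^2)^T$. In particular, if $\dist_0\le\sqrt{0.9}$, then
\begin{equation}\label{eq:goal}
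\dist_T\le(1-0.5\beta\alpha E_0\mu_\ast^2)^{T-1}.
\end{equation}
\end{thm}

This contains Theorem 1 of \citet{cmos}, where $E_1\ge0.1$. Since $E_0<E_1\le1$, it also covers the explicit step sizes in their appendix: $\beta\le\alpha E_0^2/(40\kappa_\ast^4)$ for Exact ANIL and $\beta\le\alpha E_0^3\min(1,\mu_\ast^2/\eta_\ast^2)/(180\kappa_\ast^4)$ for FO-ANIL.\footnote{The second bound is printed there with an extra factor $\mu_\ast$, which is absent from their Theorem 1. We read it as a misprint, since with it the right side of \eqref{eq:goal} could be negative.}

The results for MAML also need a bound on the individual heads.

\begin{assumption}[Task incoherence]\label{as:inc}
There is a constant $c_0$ such that $\|\bw_{\ast,t,i}\|\le c_0\sqrt{k}L_\ast$ for all $t$ and $i$.
\end{assumption}
In the next two theorems, $c>0$ is a sufficiently small constant depending only on $c_0$.

\begin{thm}[Exact MAML]\label{thm:maml}
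Under Assumptions \ref{as:div} and \ref{as:inc}, Exact MAML satisfies \eqref{eq:goal} if
\[
\alpha\le c\,k^{-1/2}L_\ast^{-1}T^{-1/4},\qquad \beta\le c\,\alpha\kappa_\ast^{-4},\qquad \dist_0\le c\,k^{-1/2}\kappa_\ast^{-3/2}.
\]
\end{thm}

\begin{thm}[FO-MAML]\label{thm:fomaml}
Under Assumptions \ref{as:div} and \ref{as:inc}, FO-MAML satisfies \eqref{eq:goal} if
\[
\alpha\le c\,k^{-1/2}L_\ast^{-1},\qquad \beta\le c\,\alpha\kappa_\ast^{-4},\qquad \dist_0\le c\,k^{-1/2}\kappa_\ast^{-1},\qquad \eta_\ast\le c\,k^{-1}\kappa_\ast^{-3}\mu_\ast .
\]
\end{thm}

These contain Theorems 2 and 3 of \citet{cmos}. Their Theorem 2 has the smaller factors $k^{-2/3}$ for $\alpha$ and $k^{-3/4}$ for $\dist_0$, and their Theorem 3 has $k^{-3/2}$ for $\eta_\ast$. Like those two statements, ours leave the constant unspecified. We do not track the explicit MAML variants given in their appendix.

\section{Proof sketch}

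\subsection{Theorem 1 (Exact ANIL and FO-ANIL)}

\textbf{Intuition.} Write the outer step as $\bU^+=\bU+\gamma\bG$. The relations \eqref{eq:basic} give
\[
\bY^+=\bY(\bI-\gamma\bJ),\qquad
\del^+=\del-\gamma(\del\bK+\bK^\top\del)-\gamma^2\bG^\top\bG,\qquad
\bu^+=\bu+h\del\bg .
\]
Here $\bJ$ and $\bK$ are positive definite Gram matrices plus rank-one terms proportional to $\bu$, and $\|\bG\|=O(y+\delta)$. So while $\bu$ is small, $y$ contracts, $\delta$ contracts up to an input $O(\gamma^2y^2)$, and $\|\bu\|$ grows by $O(h\delta)$.

\textbf{Inductive structure.} Error flows in one direction, from $y^2$ to $\delta$ to $\|\bu\|$. We choose weights $a,b$ so that in $\Phi=y^2+a\delta+b\|\bu\|$ the decrease of each term pays for the input to the next. The weights are large, so the single hypothesis $\Phi_t\le\Phi_0$ keeps $\delta$ and $\bu$ small enough for the next step. Appendices \ref{app:general} and \ref{app:anil} give the full proof.

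\subsection{Other results -- FO-MAML and Exact MAML}

Adapting the representation changes each residual $\bv_i$ only by a scalar multiple of $\br_i$. As a result, $\bG$ changes by $O(k\epsilon\|\bu\|)$ and $\Bp^\top\bG$ changes by $O(k\epsilon\|\bu\|^2y)$. The ANIL bounds for $y$ and $\delta$ therefore carry over with one extra term each, and only the head needs a new estimate. Appendix \ref{app:maml} gives the full proof.

\section{Conclusion}

For ANIL, subspace recovery and stability both follow from the factorizations \eqref{eq:basic}, and one potential accounts for their interaction. MAML inherits this behavior while its head stays small. In our proof, the extra conditions on the initialization, the mean task and the horizon serve only to keep MAML in the region where the ANIL estimates apply.

\appendix

\section{General Lemmas}\label{app:general}

We use the notation of Section \ref{sec:alg}. Let $\bg\coloneqq\bQ\be$ if $\chi=0$, and $\bg\coloneqq\del\bQ\be$ if $\chi=1$.

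\begin{lemma}[Exact identities]\label{lem:id}
One iteration of FO-ANIL or Exact ANIL is
\begin{equation}\label{eq:step}
\bu^+=\bu+h\del\bg,\qquad \bU^+=\bU+\gamma\bG,\qquad
\bG\coloneqq\bV\bW^\top+\chi(\bR\bQ^\top\del-\bU\bg\bu^\top).
\end{equation}
With $\bJ\coloneqq\bW\bW^\top+\chi(\bu\bg^\top+\bg\bu^\top)$ and $\bK\coloneqq(1+\chi)\bQ\bQ^\top+\bg\bu^\top$, it satisfies
\begin{equation}\label{eq:id}
\bY^+=\bY(\bI-\gamma\bJ),\qquad
\del^+=\tfrac12\del(\bI-2\gamma\bK)+\tfrac12(\bI-2\gamma\bK)^\top\del-\gamma^2\bG^\top\bG .
\end{equation}
\end{lemma}

\begin{proof}
FO-ANIL moves $\bU$ along $\bV\bW^\top$ and $\bu$ along $\bU^\top\bV\be=\del\bQ\be$, which is \eqref{eq:step}. Exact ANIL descends $\frac12\langle\bV,\bV\rangle$. Differentiating $\bV=(\bI-\bU\bU^\top)\bR$ gives
\[
-\dd\bV=\dd\bU\,\bQ+\bU\,\dd\bU^\top\bR+(\bI-\bU\bU^\top)(\dd\bU\,\bu+\bU\,\dd\bu)\be^\top .
\]
Pairing with $\bV$ and using $\bU^\top\bV=\del\bQ$, we get
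\[
-\langle\bV,\dd\bV\rangle=\big\langle\bV\bQ^\top+\bR\bQ^\top\del+(\bV\be-\bU\bg)\bu^\top,\ \dd\bU\big\rangle+\langle\del\bg,\dd\bu\rangle .
\]
This is again \eqref{eq:step}, because $\bW=\bQ+\bu\be^\top$.

By \eqref{eq:basic}, $\Bp^\top\bG=-\bY\bJ$, which is the first identity in \eqref{eq:id}. Also by \eqref{eq:basic}, for either value of $\chi$,
\begin{align*}
\bU^\top\bG&=\del\bQ\bQ^\top+\del\bQ\be\bu^\top+\chi\big(\bQ\bQ^\top\del-(\bI-\del)\bg\bu^\top\big)\\
&=\del(\bQ\bQ^\top+\bg\bu^\top)+\chi\bQ\bQ^\top\del .
\end{align*}
Hence $\bU^\top\bG+\bG^\top\bU=\del\bK+\bK^\top\del$. Expanding $\del^+=\bI-(\bU+\gamma\bG)^\top(\bU+\gamma\bG)$ gives the second identity.
\end{proof}

Now fix $E\in(0,1]$. We will take $E=E_1$ for ANIL and $E=E_0$ for MAML. Put
\[
\nu\coloneqq\frac{\sqrt{E}}{\kappa_\ast}\le1,\qquad
\lambda\coloneqq\gamma\nu^2=\beta\alpha E\mu_\ast^2,\qquad
\eta\coloneqq\frac{\eta_\ast}{L_\ast},\qquad
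\tau\coloneqq\begin{cases}\max(\nu,\eta)&\text{if }\chi=0,\\ \nu&\text{if }\chi=1.\end{cases}
\]
Call the state $(\bU,\bu)$ \emph{regular} if
\[
y^2+\delta\le1-E,\qquad \delta\le\frac{\nu}{10},\qquad \|\bu\|\le\frac{\nu^2}{10\tau}.
\]

\begin{lemma}[One step]\label{lem:step}
Let Assumption \ref{as:div} hold and $\gamma\le\nu^2/40$. From a regular state, the step \eqref{eq:step} satisfies
\[
y^+\le(1-0.7\lambda)y,\qquad
\delta^+\le(1-\lambda)\delta+3\gamma^2y^2,\qquad
\|\bu^+\|\le\|\bu\|+1.2h\tau\delta .
\]
\end{lemma}

\begin{proof}
Regularity gives $\|\bU\|^2\le1.1$ and $\|\bu\|\le\nu/10$. Let $\bZ\coloneqq\bU^\top\bTh$. By Assumption \ref{as:div}, $\|\bTh\|\le1$, so $\|\bZ\|\le1.05$ and $\|\bR\|\le1.11$. The same assumption gives
\[
\bZ\bZ^\top\succeq\kappa_\ast^{-2}\,\bU^\top\bB_\ast\bB_\ast^\top\bU=\kappa_\ast^{-2}(\bI-\del-\bY^\top\bY)\succeq\nu^2\bI .
\]
The matrices $\bW=\bZ+\del\bu\be^\top$ and $\bQ=\bZ-\bU^\top\bU\bu\be^\top$ lie within $0.01\nu$ and $0.11\nu$ of $\bZ$. By Weyl's inequality,
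\[
\sigma_k^2(\bW)\ge0.98\nu^2,\quad\|\bW\|\le1.06,\qquad \sigma_k^2(\bQ)\ge0.79\nu^2,\quad\|\bQ\|\le1.16 .
\]
If $\chi=0$, then $\|\bg\|\le1.05\eta+1.1\|\bu\|$, as $\|\bTh\be\|\le\eta$. If $\chi=1$, then $\|\bg\|\le1.16\delta$. In both cases $\|\bg\|\le1.2\tau$, which proves the bound on $\bu^+$ and gives $\|\bg\bu^\top\|\le0.12\nu^2$. Since $\gamma\|\bW\|^2\le1$ and $4\gamma\|\bQ\|^2\le1$, we obtain
\begin{equation}\label{eq:contract}
\|\bI-\gamma\bJ\|\le1-(0.98-0.24)\lambda\le1-0.7\lambda,\qquad
\|\bI-2\gamma\bK\|\le1-2(0.79-0.12)\lambda\le1-1.3\lambda .
\end{equation}
With \eqref{eq:id}, this proves the bound on $y^+$ and gives $\delta^+\le(1-1.3\lambda)\delta+\gamma^2\|\bG\|^2$.

It remains to bound $\bG$. Let $\bPi$ be the orthogonal projector onto $\col(\bU)$. Then
\begin{equation}\label{eq:split}
\bV=(\bI-\bPi)\bTh+(\bPi-\bU\bU^\top)\bR,\qquad
\|(\bI-\bPi)\bB_\ast\|\le1.06y,\qquad \|\bPi-\bU\bU^\top\|=\delta .
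\end{equation}
The inequality is \eqref{eq:dist} combined with the symmetry of the distance, and the last equality follows from the SVD of $\bU$. Thus $\|\bV\|\le1.06y+1.11\delta$. When $\chi=1$, the other two terms of $\bG$ have norms at most $1.29\delta$ and $0.13\delta$. So $\|\bG\|\le1.2y+3\delta$, and
\[
\gamma^2\|\bG\|^2\le3\gamma^2y^2+18\gamma^2\delta^2\le3\gamma^2y^2+0.05\lambda\delta . \qedhere
\]
\end{proof}

\section{ANIL Infinite Samples}\label{app:anil}

\begin{proof}[Proof of Theorem \ref{thm:anil}]
Take $E=E_1$. For both algorithms, the step size conditions say that $\epsilon\le1$ and $h\le\nu^6/(40\tau^2)$. In particular $\gamma\le\nu^4/40$. Define
\[
\Phi\coloneqq y^2+\frac{\nu^2}{3\gamma}\,\delta+\frac{10\tau}{\nu^2}\,\|\bu\|,\qquad\text{so that}\quad\Phi_0=\dist_0^2=1-E .
\]
The weight on $\delta$ is at least $10/\nu$, so every state with $\Phi\le1-E$ is regular. At such a state, Lemma \ref{lem:step} and $(1-0.7\lambda)^2\le1-\lambda$ give
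\[
\Phi^+-\Phi\le-\lambda y^2+\Big(\lambda y^2-\frac{\nu^4}{3}\delta\Big)+\frac{12h\tau^2}{\nu^2}\delta
\le\Big(\frac{12}{40}-\frac13\Big)\nu^4\delta\le0 .
\]
Hence every iterate is regular, and $y_T\le(1-0.7\lambda)^T\dist_0$. Since $\delta_T\le0.1$, the theorem follows from \eqref{eq:dist}.
\end{proof}

\section{MAML Infinite Samples}\label{app:maml}

Let $\xi\coloneqq k\epsilon$, so that $h\xi=\gamma k$. In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $c_0$.

\begin{lemma}[Comparison with ANIL]\label{lem:maml}
Let Assumptions \ref{as:div} and \ref{as:inc} hold, $\gamma\le\nu^2/40$ and $\xi\le1$. From a regular state, one iteration of either version of MAML satisfies
\begin{equation}\label{eq:mrep}
y^+\le(1-0.7\lambda+C\xi\lambda)y,\qquad
\delta^+\le(1-\lambda)\delta+3\gamma^2y^2+C\gamma\xi\|\bu\| .
\end{equation}
The head satisfies
\begin{align}
\text{FO-MAML:}\quad&\|\bu^+\|\le\big(1-0.6\lambda+C\gamma k(y^2+\delta+\|\bu\|)\big)\|\bu\|+Ch\delta(\eta+\|\bu\|),\label{eq:fohead}\\
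\text{Exact MAML:}\quad&\|\bu^+\|\le\|\bu\|+Ch(\delta^2+\xi^2)+C\gamma ky^2 .\label{eq:exhead}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1: The update.} The adapted representation is $\bU_i=\bU+\epsilon\br_i\bu^\top$. Define
\begin{alignat*}{2}
\tv_i&\coloneqq\bth_i-\bU_i\bu_i=\bv_i-s_i\br_i,&\qquad s_i&\coloneqq\epsilon\langle\bu,\bu_i\rangle,\\
\bp_i&\coloneqq\bU_i^\top\tv_i=\bU^\top\tv_i+a_i\bu,&\qquad a_i&\coloneqq\epsilon\langle\br_i,\tv_i\rangle .
\end{alignat*}
FO-MAML moves $(\bU,\bu)$ along the average of $(\tv_i\bu_i^\top,\bp_i)$. For Exact MAML, substitute
\[
\dd\bU_i=\dd\bU+\epsilon\,\dd\br_i\,\bu^\top+\epsilon\,\br_i\,\dd\bu^\top,\quad
\dd\bu_i=\dd\bu+\dd\bU^\top\br_i+\bU^\top\dd\br_i,\quad
\dd\br_i=-\dd\bU\,\bu-\bU\,\dd\bu
\]
into $-\dd\frac12\|\tv_i\|^2=\langle\tv_i\bu_i^\top,\dd\bU_i\rangle+\langle\bp_i,\dd\bu_i\rangle$. The result is
\[
\big\langle\tv_i\bu_i^\top+\br_i\bp_i^\top-(\bU\bp_i+s_i\tv_i)\bu^\top,\ \dd\bU\big\rangle
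+\big\langle\del\bp_i-s_i\bU^\top\tv_i+a_i\bu_i,\ \dd\bu\big\rangle .
\]
Let $\bS\coloneqq\diag(s_i)$ and $\bA\coloneqq\diag(a_i)$. The matrices with columns $\tv_i/\sqrt n$ and $\bp_i/\sqrt n$ are
\[
\tV=\bV-\bR\bS,\qquad \bP=\del\bQ+\bN,\quad\text{where }\bN\coloneqq\bu\be^\top\bA-\bQ\bS .
\]
Averaging over tasks and subtracting the ANIL direction \eqref{eq:step}, we find $\bU^+=\bU+\gamma\tG$ with
\begin{equation}\label{eq:diff}
\tG-\bG=\bR(\chi\bN^\top-\bS\bW^\top)-\chi(\bU\bN+\tV\bS)\be\bu^\top .
\end{equation}

\textbf{Step 2: The representation.} The proof of Lemma \ref{lem:step} shows that $\bU,\bR,\bQ,\bW,\bV,\bG$ have norm $O(1)$. By Assumption \ref{as:inc}, the vectors $\bth_i,\br_i,\bu_i$ have norm $O(\sqrt k)$. By \eqref{eq:split},
\[
\langle\br_i,\bv_i\rangle=\|(\bI-\bPi)\bth_i\|^2+\langle\br_i,(\bPi-\bU\bU^\top)\br_i\rangle=O\big(k(y^2+\delta)\big).
\]
Consequently,
\begin{equation}\label{eq:small}
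\|\bS\|=O(\xi\|\bu\|),\qquad \|\bA\|=O\big(\xi(y^2+\delta+\xi\|\bu\|)\big),\qquad \|\bN\|=O(\xi\|\bu\|).
\end{equation}
By \eqref{eq:basic}, $\|\Bp^\top\bR\|\le y\|\bu\|$ and $\|\Bp^\top\tV\|=O(y)$. Also $\|\Bp^\top\bU\|=y$. So \eqref{eq:diff} gives
\begin{equation}\label{eq:pert}
\|\tG-\bG\|=O(\xi\|\bu\|),\qquad \|\Bp^\top(\tG-\bG)\|=O(\xi\|\bu\|^2y)=O(\xi\nu^2y).
\end{equation}
Replacing $\bU+\gamma\bG$ by $\bU+\gamma\tG$ therefore changes $y^+$ by $O(\xi\lambda y)$ and $\delta^+$ by $O(\gamma\xi\|\bu\|)$. Now \eqref{eq:mrep} follows from Lemma \ref{lem:step}.

\textbf{Step 3: The head.} For FO-MAML, $\bS\be=\epsilon\bW^\top\bu$ and $\bQ\bW^\top=\bK$, so
\[
\bu^+=\bu+h\bP\be=(\bI-\gamma\bK)\bu+h(\be^\top\bA\be)\bu+h\del\bg .
\]
By \eqref{eq:contract}, $\|\bI-\gamma\bK\|\le\frac12+\frac12\|\bI-2\gamma\bK\|\le1-0.6\lambda$. Together with \eqref{eq:small} and $\|\bg\|=O(\eta+\|\bu\|)$, this proves \eqref{eq:fohead}. For Exact MAML,
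\[
\bu^+=\bu+h(\del\bP-\bU^\top\tV\bS+\bW\bA)\be .
\]
Both $\bP$ and $\bU^\top\tV=\del\bQ-\bQ\bS$ have norm $O(\delta+\xi)$. By \eqref{eq:small}, the matrix in parentheses has norm $O((\delta+\xi)^2+\xi y^2)$, which proves \eqref{eq:exhead}.
\end{proof}

\begin{rem}\label{rem:gap}
The factor $y$ in \eqref{eq:pert} is essential. In their lemma ``Exact MAML $A_4(t+1)$'', \citet{cmos} bound the corresponding error without this factor and absorb it using $\sigma_{\min}(\Bp^\top\hat{\bB}_t)=(1-\dist_t^2)^{1/2}$. That identity holds for $\bB_\ast$, whereas for $\Bp$ the left side is at most $\dist_t$. The bound \eqref{eq:pert} makes this step unnecessary.
\end{rem}

For Theorems \ref{thm:maml} and \ref{thm:fomaml}, take $E=E_0$ and $\zeta\coloneqq2c$. For small $c$ we have $E_0\ge0.8$, hence $\kappa_\ast^{-j}\le2\nu^j$ for $1\le j\le4$. The hypotheses of either theorem then give
\[
\xi\le\zeta,\qquad h\le\zeta\nu^4,\qquad \tau=\nu .
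\]
So for small $\zeta$, Lemma \ref{lem:maml} applies at every regular state and yields $y^+\le(1-0.5\lambda)y$. Since $1-E_0=y_0^2+0.1$, a state is regular as soon as
\begin{equation}\label{eq:suff}
y\le y_0,\qquad \delta\le\nu/10,\qquad \|\bu\|\le\nu/10 .
\end{equation}
It suffices to show that iterates $0,\dots,T$ satisfy \eqref{eq:suff}. Then \eqref{eq:dist} gives $\dist_T\le\sqrt{10/9}\,y_0(1-0.5\lambda)^T$, which implies \eqref{eq:goal}.

\subsection{FO-MAML}

\begin{proof}[Proof of Theorem \ref{thm:fomaml}]
The remaining hypotheses give $ky_0^2\le\zeta\nu^2$ and $\eta\le\bar u\coloneqq\zeta\nu^4/k$. Let $\bar\delta\coloneqq(C+3)\zeta\epsilon\nu^2$. The box
\[
y\le y_0,\qquad \delta\le\bar\delta,\qquad \|\bu\|\le\bar u
\]
contains the initial state, and for small $\zeta$ its states satisfy \eqref{eq:suff}. We check that it is invariant. We already know that $y^+\le y$. Since $\gamma\le\zeta\epsilon\nu^4$ and $\xi\bar u=\zeta\epsilon\nu^4$, \eqref{eq:mrep} gives
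\[
\delta^+\le(1-\lambda)\bar\delta+(C+3)\gamma\zeta\epsilon\nu^4=\bar\delta .
\]
In the box, both $h\delta$ and $\gamma k(y^2+\delta+\|\bu\|)$ are $O(\zeta\lambda)$. So \eqref{eq:fohead} gives $\|\bu^+\|\le(1-0.6\lambda+O(\zeta\lambda))\bar u\le\bar u$ for small $\zeta$.
\end{proof}

\subsection{Exact MAML}

\begin{proof}[Proof of Theorem \ref{thm:maml}]
The remaining hypotheses give $\xi^2T\le1$ and $ky_0^2\le\zeta\nu^3$. Let $t\le T$, and suppose that iterates $0,\dots,t-1$ satisfy \eqref{eq:suff}. Then $y_s\le(1-0.5\lambda)^sy_0$ for $s\le t$. Since $\gamma\le h\xi\le\nu\xi$, \eqref{eq:mrep} gives $\delta_{s+1}\le(1-\lambda)\delta_s+O(\gamma\xi\nu)$ for $s<t$. Using $\delta_0=0$ and $\gamma\xi T\le h\xi^2T\le h$, we get
\[
\delta_s=O\big(\gamma\xi\nu\min(T,1/\lambda)\big)=O\big(\min(h\nu,\ \xi/\nu)\big)\qquad\text{for all }s\le t .
\]
In particular, $\delta_t=O(\zeta\nu)$. Summing \eqref{eq:exhead} over $s<t$ gives
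\[
\|\bu_t\|=O\Big(\frac{hT\xi^2}{\nu^2}+\frac{\gamma ky_0^2}{\lambda}\Big)=O\Big(\frac{h+ky_0^2}{\nu^2}\Big)=O(\zeta\nu).
\]
The implied constants do not depend on $t$ or $\zeta$. So for small $\zeta$, iterate $t$ also satisfies \eqref{eq:suff}.
\end{proof}

\end{document}
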